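\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,float,pifont}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Sset}{\mathcal{S}}
\newcommand{\Uset}{\mathcal{U}}
\newcommand{\Mov}{\mathcal{M}}
\newcommand{\deff}{d_{\mathrm{eff}}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cm}{\ding{51}}
\newcommand{\xm}{\ding{55}}

\title{The Effective Delay of Bandits with Intermediate States}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Outcomes do not all take equally long: a visitor who leaves is settled at once, and one who fills a
cart may take a week. With $K$ actions, $T$ rounds and a known action-to-state map $P$,
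\citet{baghi2026} proves regret $\widetilde O(\sqrt{(\bar v-1+d)T})$, where $\bar v$ is an effective
number of actions and every outcome waits $d$ rounds. We determine how far the delay term can be
lowered, allowing the wait $d(s)$ to depend on the state. The answer is an \emph{effective delay},
defined by $\sqrt{\deff}=\max_{a,b}\frac12\sum_s|P(s\mid a)-P(s\mid b)|\sqrt{d(s)}$. For every map and
every assignment of delays, the minimax regret is at least $\frac15\sqrt{\deff T}$. A new variant of
\textsc{EXP3} attains $O(\sqrt{(\bar v-1+\deff)T\log K}+\log T\log K)$. Waiting therefore costs the
mean of the square root of the delay, where earlier adversarial bounds pay the square root of the
mean. For $K$-armed adversarial bandits whose delays follow a given law and may be correlated with
the losses, we find the minimax regret up to absolute constants. For fixed $K$ it is $O(\sqrt T)$
exactly when $\Ex\sqrt d<\infty$. On a two-action example with minimax regret $\Theta(\sqrt T)$, the
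original algorithm suffers $\Omega(T^{2/3})$ at every learning rate. The upper bounds assume that
the map and the delay of each state are known.
\end{abstract}

\section{Introduction}

An early signal often says how long the rest of the wait will be. A rejected loan application is
closed the same day, and an accepted one is judged years later. A clear screening test ends a case,
and a suspicious one starts months of follow-up. Most shoppers leave at once, and the few who fill a
cart buy late or never. The slow cases may be rare, but they cannot be ignored, because the fast
cases say nothing about how they end.

\citet{baghi2026} studies bandits in which an action produces a state through a known map and the
state produces a delayed outcome. The algorithm \textsc{State-EXP3} shares each outcome among the
actions that could have led to its state. This replaces the action count by an effective dimension
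$\bar v$. The delay term $\sqrt{dT}$ receives no such discount, and it is shown to be necessary on a
map whose drifting states are private and equally slow. That leaves open what waiting costs on any
other map, and what it costs when only some states are slow.

We answer with an \emph{effective delay} $\deff$. It weights each state by the square root of its
delay and counts only the probability on which two actions disagree. Theorem~\ref{thm:upper}
replaces $d$ by $\deff$, and Theorem~\ref{thm:lower} shows that on every map the new delay term is
optimal up to $O(\sqrt{\log K})$. If a fraction $p$ of the outcomes waits $d$ rounds and the rest are
immediate, the cost is at most of order $p\sqrt{dT}$. Bounds in terms of the total delay give
$\sqrt{pdT}$, and skipping the slow rounds gives $pT$ \citep{thune2019,zimmert2020}. The improvement
needs a different algorithm (Theorem~\ref{thm:sep}). It also holds without pooling:
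Theorem~\ref{thm:mab} gives the minimax regret, up to constants, of ordinary adversarial bandits with
loss-dependent delays of a given law.

\begin{table}[H]\centering\small
\caption{The nearest settings, and the quantity through which each pays for delay.}
\label{tab:settings}
\begin{tabular}{@{}lcccl@{}}
\toprule
 & changing losses & uneven delay & pooling & delay enters through \\
\midrule
\citet{manegueu2020} & \xm & \cm & \xm & a tail exponent \\
\citet{zimmert2020}  & \cm & \cm & \xm & the total delay, after skipping \\
\citet{eldowa2024}   & \cm & \xm & \cm & (no delay) \\
\citet{baghi2026}    & \cm & \xm & \cm & the common delay $d$ \\
this paper           & \cm & \cm & \cm & $\deff$, necessary on every map \\
\bottomrule
\end{tabular}
\end{table}

\citet{baghi2026} and \citet{zimmert2020} are the closest works (Table~\ref{tab:settings}). The
quantity $\bar v-1$ is the $\chi^2$ capacity of \citet{eldowa2024}. Appendix~\ref{app:related} places
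other neighbours and credits the techniques we borrow.

\section{Problem formulation}\label{sec:setting}

The model is that of \citet{baghi2026}, with one delay for each state. It has $T$ rounds, $K\ge2$
actions, a finite state space $\Sset$, a known row-stochastic matrix $P$ with no zero column, and
known delays $d(s)\in\{0,\dots,T\}$. A delay above $T$ is equivalent to a delay of $T$. The mean
losses $\theta_t\in[0,1]^{\Sset}$ are fixed before play.

In round $t$ the learner draws $A_t\sim x_t$ and sees $S_t\sim P(\cdot\mid A_t)$. The outcome
$X_t\in[0,1]$ satisfies $\Ex[X_t\mid\mathcal F_{t-1},A_t,S_t]=\theta_t(S_t)$, where
$\mathcal F_{t-1}$ holds everything generated in earlier rounds, delivered or not. It arrives,
labelled with $t$, at the end of round $t+d(S_t)$. With $c_t=P\theta_t$, the pseudo-regret is
$\Ex[R_T]=\Ex\sum_tc_t(A_t)-\min_a\sum_tc_t(a)$. The \emph{minimax regret} is the best worst-case
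guarantee for the given $P$, $d(\cdot)$ and $T$. Logarithms are natural unless a base is shown.

\textbf{The two measures.} For a play distribution $x$ of full support let
$q(s)=\sum_ax(a)P(s\mid a)$. The effective dimension is
$\bar v=\sup_xv(x)\le\min\{K,|\Sset|\}$, where
\[
v(x)-1=\sum_s\sum_ax(a)\frac{(P(s\mid a)-q(s))^2}{q(s)} .
\]
The effective delay is $\deff=D^2$, where
\[
D=\max_{a,b}\ \frac12\sum_s\bigl|P(s\mid a)-P(s\mid b)\bigr|\sqrt{d(s)} .
\]
Writing $\Ex_a$ for the mean over $S\sim P(\cdot\mid a)$, the triangle and Jensen inequalities give
\[
\deff\ \le\ \max_a\bigl(\Ex_a\sqrt{d(S)}\bigr)^2\ \le\ \max_a\Ex_a\,d(S)\ \le\ \max_sd(s).
\]

\section{Waiting through the state}\label{sec:main}

A late outcome is costly to the extent that the play has moved while it was in flight. Under
exponential weights at rate $\eta$, fast outcomes can move the play by about $\eta u$ in $u$ rounds.
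A state with delay $u$ is then charged in proportion to $u$, which is how the mean delay appears.

\textsc{Anchored-EXP3} makes such movement pay for itself. For each delay scale $u$ it keeps an
\emph{anchor}, a moving average of its own play over about $u$ rounds, and it pulls the play gently
towards each anchor. The pulls cost a fixed comparator little, because their effect on it telescopes.
They also put a negative term in the regret bound whenever the play strays from an anchor. A round
takes $O(K\log T)$ time (Appendix~\ref{app:alg}).

\begin{theorem}\label{thm:upper}
For every $P$ and $d(\cdot)$, \textup{\textsc{Anchored-EXP3}} at the rate \eqref{eq:eta} satisfies
\[
\Ex[R_T]\le\bigl(20\sqrt{\bar v-1}+385\sqrt{\deff}\bigr)\sqrt{T\log K}+8(3+\log_2T)\log K .
\]
Any upper bound on $\bar v$ may replace $\bar v$ in the rate and in the guarantee.
\end{theorem}

When every state has the same delay $d$, we have $\deff=\Delta^2d$, where $\Delta\le1$ is the largest
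total variation distance between two rows of $P$. So in the original model too, overlap lowers the
cost of waiting. The proof is in Appendix~\ref{app:upper}.

\paragraph{The limit of the gain.} The next bound needs no special map. It holds even if stale losses
are supplied exactly, for visited and unvisited states alike.

\begin{theorem}\label{thm:lower}
For every $P$, every $d(\cdot)$ and every algorithm, some loss sequence fixed in advance forces
\[
\Ex[R_T]\ge\tfrac15\sqrt{\deff\,T}.
\]
This remains true if, before round $t$, the learner is told $\theta_r(s)$ for all $r$ and $s$ with
$r+d(s)\le t$.
\end{theorem}

The usual construction draws an independent sign for each block of $d$ rounds. If this is done
separately at each delay scale, the scales combine in squares and fall short of $D$. We drive all
states with a single random walk. The loss of state $s$ records the direction of the \emph{next}
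$d(s)$ steps of the walk, so it says nothing about the steps still to come when it arrives. Every state is
correlated with the same endpoint, so the contributions add linearly (Appendix~\ref{app:lower}).

\paragraph{Delays that depend on the loss.} Consider an ordinary $K$-armed bandit and a known law
$\mu$ on $\{0,1,\dots,\infty\}$. For each round and arm, an oblivious adversary chooses any joint law
of a loss in $[0,1]$ and a delay, subject to the delay having marginal $\mu$. Draws are independent
across rounds. This is the model above with the pair (arm, delay) as the state.

\begin{theorem}\label{thm:mab}
For every $\mu$ and all $2\le K\le T$, the minimax regret of this game is
\[
\Theta\Bigl(\sqrt{KT}+T\,\Ex_{d\sim\mu}\min\Bigl\{1,\sqrt{d\log K/T}\Bigr\}\Bigr),
\]
with absolute constants. This holds whether the learner sees the delay just after acting or only when
the outcome arrives.
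\end{theorem}

A constant delay $d\le T/\log K$ gives the known rate $\sqrt{KT}+\sqrt{dT\log K}$
\citep{cesabianchi2019,zimmert2020}. The theorem also accounts for the factor $\sqrt{\log K}$ between
the first two results. It is needed in Theorem~\ref{thm:upper}, as any $\mu$ supported below
$T/\log K$ with $(\Ex\sqrt d)^2\ge K$ shows. It cannot be added to Theorem~\ref{thm:lower}, since
duplicating actions raises $K$ and changes nothing else.

\section{Examples}\label{sec:examples}

Heavy tails show the size of the gain. Fix $K$. By Theorem~\ref{thm:mab} and monotone convergence,
regret $O(\sqrt T)$ is attainable if and only if $\Ex\sqrt d<\infty$. Table~\ref{tab:tails} compares
the minimax rate with the bound of \citet{zimmert2020}. When $\Pr(d\ge u)=u^{-\alpha}$ with
$\alpha<1$, their bound has order $\min_u\{Tu^{-\alpha}+\sqrt{Tu^{1-\alpha}}\}$, where $u$ is the
delay above which rounds are skipped.

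\begin{table}[H]\centering\small
\caption{Order of the regret for fixed $K$ and $\Pr(d\ge u)=u^{-\alpha}$, $u=1,2,\dots$}
\label{tab:tails}
\begin{tabular}{@{}lccc@{}}
\toprule
 & $0<\alpha<\frac12$ & $\alpha=\frac12$ & $\frac12<\alpha<1$ \\
\midrule
total delay, with skipping & $T^{1/(1+\alpha)}$ & $T^{2/3}$ & $T^{1/(1+\alpha)}$ \\
minimax (Theorem~\ref{thm:mab}) & $T^{1-\alpha}$ & $\sqrt T\,\log T$ & $\sqrt T$ \\
\bottomrule
\end{tabular}
\end{table}

At $\alpha=\frac12$ each dyadic delay scale contributes order $\sqrt T$. Independent signs across
scales would give only $\sqrt{T\log T}$, so the coupling between scales is what yields the full
logarithm.

A sharper analysis of the existing algorithm would not achieve these rates. \textsc{State-EXP3} plays
exponential weights, at a fixed rate, on the sum of the estimates
$\hat c_r(a)=P(S_r\mid a)X_r/q_r(S_r)$ that have arrived. Here $q_r$ is the state distribution under
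$x_r$.

\begin{theorem}\label{thm:sep}
Let $T=n^3$, with $n$ a sufficiently large multiple of $4$. There is an instance with two actions, four
states and $\deff=\frac14$ whose minimax regret is $\Theta(\sqrt T)$. On it
\textup{\textsc{State-EXP3}} has worst-case regret $\Omega(T^{2/3})$ at every learning rate, whether it
uses the slow outcomes or discards them.
\end{theorem}

The adversary uses the fast states to swing the play between the two actions. It places slow losses on
an action while that action is favoured, timed to arrive after the next swing
(Appendix~\ref{app:sep}).

\section{Discussion}

The number of actions and the length of the wait can both be replaced by quantities read from the
map. The effective delay takes $O(K^2|\Sset|)$ time to compute, and its contribution to the regret is
necessary on every instance. Three limitations remain. We do not claim that the term in $\bar v$ is
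optimal on every map, so the general bounds determine the minimax regret, up to $\sqrt{\log K}$, only
where the delay term leads. The algorithm needs $P$ and $d(\cdot)$ in advance, and it does not adapt to
losses that drift slowly. Finally, the constants are not optimised and we report no experiments.

\appendix

\section{The anchored algorithm}\label{app:alg}

\paragraph{The algorithm.} Let $\tau(s)=0$ if $d(s)=0$. Otherwise let $\tau(s)$ be $d(s)$ rounded up
to a power of two. Then $d(s)\le\tau(s)\le2d(s)\le2T$, and $\tau$ takes at most $L=3+\log_2T$ values.
Let $\Uset$ be the set of its positive values. Using action $1$ as a reference, define
\begin{equation}\label{eq:w}
w_u(a)=\frac{\sqrt u}{24D}\sum_{s:\tau(s)=u}\bigl|P(s\mid a)-P(s\mid1)\bigr|\quad(u\in\Uset),
\qquad\text{so that}\qquad\sum_{u\in\Uset}w_u(a)\le\frac{2\sqrt2}{24}\le\frac18 .
\end{equation}
If $D=0$, the sums over $s$ vanish and we set $w_u(a)=0$. Start with $x_1$ and all anchors $y^u_1$
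uniform, and write $q_t(s)=\sum_ax_t(a)P(s\mid a)$. Round $t$ has four steps.

\begin{enumerate}\itemsep2pt
\item \emph{Play.} Draw $A_t\sim x_t$.
\item \emph{Thin.} For each outcome $X_r$ that arrives now, set the \emph{mark} $M_r=S_r$ with
probability $X_r/2$, and $M_r=\varnothing$ otherwise. A mark $M_r=s$ is \emph{released} in round
$r+\tau(s)$.
\item \emph{Pool.} Summing over the marks $M_r=s$ released in round $t$, form
\[
z_t(a)=\sum_{(r,s)}\frac{2P(s\mid a)}{\max\{q_r(s),q_t(s)\}} .
\]
\item \emph{Update.} Form the pull
\[
h_t(a)=\sum_{u\in\Uset}\frac{w_u(a)}u\cdot\frac{x_t(a)-y^u_t(a)}{x_t(a)+y^u_t(a)},
\]
and set
\[
x_{t+1}(a)\propto x_t(a)\,e^{-\eta z_t(a)-h_t(a)},\qquad y^u_{t+1}=y^u_t+\frac{x_t-y^u_t}{2u}.
\]
\end{enumerate}
The rate is
\begin{equation}\label{eq:eta}
\eta=\min\Bigl\{\frac1{4L},\ \sqrt{\frac{2\log K}{BT}}\Bigr\},\qquad B=48(\bar v-1)+136^2D^2 .
\end{equation}
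For the analysis only, steps 2 to 4 continue until round $3T$, by which time every mark has been
released. In Appendices~\ref{app:alg} and~\ref{app:upper}, the index $r$ ranges over $1,\dots,T$ and
$t$ over $1,\dots,3T$.

\paragraph{A worked example.} Two items lead to three states, leaving, browsing and filling a cart:
\[
P=\begin{pmatrix}0.80&0.19&0.01\\0.70&0.27&0.03\end{pmatrix},\qquad d=(0,\ 100,\ 10000).
\]
The longest delay is $10000$ and the second item's mean delay is $327$. But
$D=\frac12(0.08\cdot10+0.02\cdot100)=1.4$, so $\deff=1.96$.

\paragraph{Erasing a mark.} The play $x_t$ is correlated with the marks released in round $t$. Had
round $r$ produced a faster state, its outcome would already have changed $x_t$. Thinning controls this
dependence. We may regard the coin of round $r$ as tossed in round $r$, and the model then gives
\begin{equation}\label{eq:marks}
\Pr(M_r=s\mid M_1,\dots,M_{r-1})=\tfrac12q_r(s)\theta_r(s),\qquad
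\Pr(M_r=\varnothing\mid M_1,\dots,M_{r-1})\ge\tfrac12 .
\end{equation}
The rest of this appendix uses only that $x_t$ is strictly positive and is a deterministic function of
the marks released before round $t$. For $r=t-\tau(s)$ let
$\omega_t(s)=\mathbf 1\{M_r=s\}/q_r(s)$, with $\omega_t(s)=0$ if $r\notin\{1,\dots,T\}$.

\begin{lemma}[Erasure]\label{lem:erase}
Let $F\ge0$ be a function of $x_1,\dots,x_t$. Then $\Ex[\omega_t(s)F]\le\Ex F$ for every $s$, and
$\Ex[\omega_t(s)\omega_t(s')F]\le\Ex F$ for all $s\ne s'$.
\end{lemma}

\begin{proof}
Let $r=t-\tau(s)$, which we may assume lies in $\{1,\dots,T\}$. Take a sequence
$m=(m_1,\dots,m_{\min\{t,T\}})$ of marks with $m_r=s$, and let $m'$ be the same sequence with $m_r$
replaced by $\varnothing$. The erased mark is not released before round $t$, so $m$ and $m'$ produce the
same $x_1,\dots,x_t$ and the same $F$. Write the probability of each sequence as a product of the
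conditional probabilities in \eqref{eq:marks}. The two products differ only in the factor for round $r$.
That factor is at most $q_r(s)/2$ for $m$ and at least $\frac12$ for $m'$. Hence
$\Pr(m)/q_r(s)\le\Pr(m')$. The map $m\mapsto m'$ is injective, so multiplying by $F$ and summing gives
the first claim.

If $\tau(s)=\tau(s')$, then $\omega_t(s)\omega_t(s')=0$, since a round has only one mark. Otherwise the
two marks belong to different rounds, and the same argument applies with both erased.
\end{proof}

Let $\zeta_t=z_t-\ip{x_t}{z_t}\mathbf 1$, and define the \emph{movement}
$\Mov=\sum_r\sum_s|q_r(s)-q_{r+\tau(s)}(s)|$.

\begin{proposition}\label{prop:est}
Let $a^\star$ be a best action in hindsight. Then
\[
\Ex[R_T]\le\Ex\Bigl[\sum_t\bigl(\ip{x_t}{z_t}-z_t(a^\star)\bigr)+2\Mov\Bigr],
\qquad\text{and}\qquad \Ex\ip{x_t}{\zeta_t^2}\le8(\bar v-1)\ \text{ for every }t .
\]
\end{proposition}

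\begin{proof}
Each denominator in $z_t$ is at least $q_r(s)$, so \eqref{eq:marks} gives
$\Ex\sum_tz_t(a^\star)\le\sum_rc_r(a^\star)$. For $t=r+\tau(s)$, the pair $(r,s)$ contributes to
$\ip{x_t}{z_t}$ the amount
\[
2\cdot\mathbf 1\{M_r=s\}\min\Bigl\{1,\frac{q_t(s)}{q_r(s)}\Bigr\}
=2\cdot\mathbf 1\{M_r=s\}-2\omega_t(s)\bigl(q_r(s)-q_t(s)\bigr)^+ .
\]
Sum over $r$ and $s$. Applying \eqref{eq:marks} to the first term and Lemma~\ref{lem:erase} to the
second gives $\Ex\sum_t\ip{x_t}{z_t}\ge\Ex\sum_r\ip{x_r}{c_r}-2\Ex\Mov$. This proves the first claim.

For the second, put $f(a,s)=|P(s\mid a)-q_t(s)|$. The vector $\zeta_t$ is $z_t$ with each $P(s\mid a)$
replaced by $P(s\mid a)-q_t(s)$. Expand its square. On the diagonal use
$\max\{q_r,q_t\}^2\ge q_rq_t$, and off the diagonal use $\max\{q_r,q_t\}\ge q_r$. This gives
\[
\zeta_t(a)^2\le4\sum_s\omega_t(s)\frac{f(a,s)^2}{q_t(s)}
+4\sum_{s\ne s'}\omega_t(s)\omega_t(s')f(a,s)f(a,s').
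\]
Multiply by $x_t(a)$, sum over $a$ and take expectations. Lemma~\ref{lem:erase} removes the factors
$\omega_t$. By Cauchy--Schwarz, $(\sum_sf(a,s))^2\le\sum_sf(a,s)^2/q_t(s)$. Each of the two terms
therefore contributes at most $4\Ex[v(x_t)-1]$.
\end{proof}

\section{Proofs: the upper bounds}\label{app:upper}

\textbf{Proof idea.} The distance of the play from its anchors is measured by
\[
\Gamma=\sum_t\sum_{u\in\Uset}\sum_a\frac{w_u(a)}u\cdot
\frac{(x_t(a)-y^u_t(a))^2}{x_t(a)+y^u_t(a)} .
\]
The pulls lower the regret bound by a multiple of $\Gamma/\eta$, while the movement is at most a
multiple of $D\sqrt{T\Gamma}$. Their difference is $O(\eta D^2T)$, however large $\Gamma$ is. Both
lemmas below hold for any sequence of strictly positive distributions $x_t$.

\begin{lemma}[Pull]\label{lem:pull}
For every action $a^\star$,
$\ \sum_t\bigl(h_t(a^\star)-\ip{x_t}{h_t}+2\ip{x_t}{h_t^2}\bigr)\le\log K-\Gamma/4$.
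\end{lemma}

\begin{proof}
Fix $u,a,t$ and write $x=x_t(a)$, $y=y^u_t(a)$ and $y'=y^u_{t+1}(a)$. The value $y'$ lies between $y$
and $(x+y)/2$. So, whichever sign $x-y$ has,
\[
\frac1u\cdot\frac{x-y}{x+y}=\frac{y'-y}{(x+y)/2}\le\frac{y'-y}{y'}\le\log\frac{y'}y .
\]
The right side sums over $t$ to at most $\log K$. By \eqref{eq:w},
$\sum_th_t(a^\star)\le\frac18\log K$. Next,
\[
\frac xu\cdot\frac{x-y}{x+y}=(y'-y)+\frac1{2u}\cdot\frac{(x-y)^2}{x+y}.
\]
The first term sums over $t$ to at least $-1/K$, so $\sum_t\ip{x_t}{h_t}\ge\Gamma/2-\frac18$. Finally,
Cauchy--Schwarz with $\sum_uw_u(a)/u\le\frac18$, followed by $x\le x+y$, gives
$\sum_t\ip{x_t}{h_t^2}\le\Gamma/8$. The three bounds total $\frac18\log K+\frac18-\Gamma/4$, and
$\frac18\log K+\frac18\le\log K$ for $K\ge2$.
\end{proof}

\begin{lemma}[Movement]\label{lem:move}
$\Mov\le68D\sqrt{T\Gamma}$. Hence $2\Mov-\Gamma/(4\eta)\le136^2\eta D^2T$ for every $\eta>0$.
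\end{lemma}

\begin{proof}
We have $q_r(s)-q_{r+u}(s)=\sum_a(x_r(a)-x_{r+u}(a))(P(s\mid a)-P(s\mid1))$, so by \eqref{eq:w}
\[
\Mov\le24D\sum_{u,a}\frac{w_u(a)}{\sqrt u}\sum_r|x_r(a)-x_{r+u}(a)| .
\]
Let $e^u_t(a)=|x_t(a)-y^u_t(a)|$. Passing from $x_r$ to $x_{r+u}$ through the anchor gives
\[
|x_r(a)-x_{r+u}(a)|\le e^u_r(a)+\frac1{2u}\sum_{t=r}^{r+u-1}e^u_t(a)+e^u_{r+u}(a).
\]
The right side sums over $r$ to at most $\frac52\sum_te^u_t(a)$. By Cauchy--Schwarz,
\[
\Mov\le60D\sum_{t,u,a}\frac{w_u(a)}{\sqrt u}e^u_t(a)
\le60D\sqrt\Gamma\,\Bigl(\sum_{u,a}w_u(a)\sum_t\bigl(x_t(a)+y^u_t(a)\bigr)\Bigr)^{1/2}.
\]
The anchor recursion gives $\sum_t(y^u_t(a)-x_t(a))=2u(y^u_1(a)-y^u_{3T+1}(a))\le4T/K$. The quantity
in the large parentheses is therefore at most $\frac18\sum_a(2\sum_tx_t(a)+4T/K)=\frac54T$. Since
$60\sqrt{5/4}<68$, the first claim follows. The second follows from $2\sqrt{ab}\le a+b$.
\end{proof}

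\begin{proof}[Proof of Theorem~\ref{thm:upper}]
At most $L$ marks are released in a round, and each adds at most $2$ to $\ip{x_t}{z_t}$. Hence
$\eta\zeta_t\ge-\frac12$. As $|h_t|\le\frac18$, the vector $\ell_t=\eta\zeta_t+h_t$ has entries above
$-1$. The update can be written $x_{t+1}=x_te^{-\ell_t}/\ip{x_t}{e^{-\ell_t}}$. Use
$e^{-\ell}\le1-\ell+\ell^2$ for $\ell\ge-1$, then $\log(1+b)\le b$ and $\ip{x_t}{\zeta_t}=0$, to get
\[
\log\frac{x_{t+1}(a^\star)}{x_t(a^\star)}\ge-\eta\zeta_t(a^\star)-h_t(a^\star)+\ip{x_t}{h_t}
-2\ip{x_t}{h_t^2}-2\eta^2\ip{x_t}{\zeta_t^2}.
\]
The left side sums to at most $\log K$. By Lemma~\ref{lem:pull},
\[
\sum_t\bigl(\ip{x_t}{z_t}-z_t(a^\star)\bigr)\le\frac{2\log K-\Gamma/4}\eta
+2\eta\sum_t\ip{x_t}{\zeta_t^2}.
\]
There are $3T$ values of $t$, so Proposition~\ref{prop:est} and Lemma~\ref{lem:move} give
$\Ex[R_T]\le2\log K/\eta+\eta BT$. At the rate \eqref{eq:eta} this is at most
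$2\sqrt{2BT\log K}+8L\log K$. Finally, $2\sqrt{2B}\le20\sqrt{\bar v-1}+385D$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:mab}]
Capping the delays at $T$ leaves the learner's feedback unchanged and alters the claimed rate by at
most a constant factor. So let $\mu$ be supported on $\{0,\dots,T\}$. The states are the pairs $(a,k)$
with $\mu(k)>0$, where $P((a,k)\mid a)=\mu(k)$ and $d(a,k)=k$. The mean $\theta_t(a,k)$ is the
expected loss of arm $a$ given delay $k$.

Treat each state with $k>T/\log K$ as having loss zero and delay zero, so that it never produces a
mark. This changes the regret by at most $T\Pr(d>T/\log K)$. The new instance has
$D=\Ex[\sqrt d\,\mathbf 1\{d\le T/\log K\}]$.

Run the algorithm with the update of $x_t$ replaced by
\begin{gather*}
x_{t+1}=\arg\min_x\ \ip x{z_t+h_t/\eta}+\Psi(x,x_t),\\
\Psi(x,x')=\frac1\eta\sum_a\Bigl(x(a)\log\frac{x(a)}{x'(a)}-x(a)+x'(a)\Bigr)
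+\frac1\beta\sum_a\frac{\bigl(\sqrt{x(a)}-\sqrt{x'(a)}\bigr)^2}{\sqrt{x'(a)}},
\end{gather*}
where the minimum is over distributions and $\beta=1/\sqrt{12T}$. Here $\Psi$ is the Bregman divergence
of $\eta^{-1}\sum_ax(a)\log x(a)-2\beta^{-1}\sum_a\sqrt{x(a)}$, and the iterates stay strictly
positive. A mark from arm $a$ adds $2/\max\{x_r(a),x_t(a)\}$ to $z_t(a)$, so the delay need not be seen
before the outcome arrives.

With $g_t=z_t+h_t/\eta$, the three-point inequality of mirror descent gives
\[
\sum_t\bigl(\ip{x_t}{g_t}-g_t(a^\star)\bigr)\le\frac{\log K}\eta+\frac{2\sqrt K}\beta
+\sum_t\bigl(\ip{x_t-x_{t+1}}{g_t}-\Psi(x_{t+1},x_t)\bigr).
\]
For scalars $x,x'>0$, $z\ge0$ and $|h|\le1$,
\begin{align*}
(x'-x)z&\le2\sqrt{x'}(\sqrt{x'}-\sqrt x)z
\le\frac{(\sqrt x-\sqrt{x'})^2}{\beta\sqrt{x'}}+\beta(x')^{3/2}z^2,\\
(x'-x)h-\Bigl(x\log\frac x{x'}-x+x'\Bigr)&\le x'(e^{-h}-1+h)\le x'h^2,
\end{align*}
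where the second line follows by maximising over $x$. Apply these with $x'=x_t(a)$ and $x=x_{t+1}(a)$,
and then use Lemma~\ref{lem:pull}:
\[
\sum_t\bigl(\ip{x_t}{z_t}-z_t(a^\star)\bigr)\le\frac{2\log K-\Gamma/4}\eta+\frac{2\sqrt K}\beta
+\beta\sum_{t,a}x_t(a)^{3/2}z_t(a)^2 .
\]
Expand $z_t(a)^2$ as in Proposition~\ref{prop:est} and apply Lemma~\ref{lem:erase}. On the states of
arm $a$ we have $q_t(s)=x_t(a)P(s\mid a)$, so
\[
\Ex\sum_ax_t(a)^{3/2}z_t(a)^2\le4\Ex\sum_a\bigl(x_t(a)^{1/2}+x_t(a)^{3/2}\bigr)\le8\sqrt K .
\]
By Proposition~\ref{prop:est} and Lemma~\ref{lem:move}, the regret on the new instance is at most
$14\sqrt{KT}+2\log K/\eta+136^2\eta D^2T$. Optimising $\eta$ gives
$14\sqrt{KT}+385D\sqrt{T\log K}$. If $D=0$, then $h_t=0$ and we simply omit the entropy term. Adding
$T\Pr(d>T/\log K)$ gives the claim.
\end{proof}

\section{Relation to other measures of delay}\label{app:related}

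\paragraph{Neighbouring settings.} For delays fixed in advance, \citet{zimmert2020} prove regret of
order $\sqrt{KT}+\min_Q\{|Q|+(\log K\sum_{t\notin Q}d_t)^{1/2}\}$, where $Q$ is a set of skipped
rounds. \citet{masoudian2022} give a matching lower bound for suitable delay sequences. This is
consistent with Theorem~\ref{thm:mab}, where the adversary cannot choose which rounds are slow.
\citet{vanderhoeven2022} let the delay depend on the arm. \citet{baron2024} charge the accumulated
norm of the missing feedback, which grows linearly with the time it stays missing.

With stationary losses, delays tied to the outcome are studied by \citet{lancewicki2021} and
\citet{schlisselberg2026}. \citet{manegueu2020} find a threshold at tail exponent $\frac12$ in a
stationary model in which a missing outcome looks like a zero. \citet{esposito2023} study intermediate
states with an unknown map, and \citet{drazkowski2026} sharpen the known-map bounds without delay. We
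know of no earlier adversarial regret bound governed by the mean of $\sqrt d$.

\paragraph{Borrowed techniques.} The pooled estimate is that of \textsc{EXP4} \citep{auer2002}, and
its centring follows \citet{eldowa2024}. The maximum of an old and a current probability in the
denominator is due to \citet{jin2022}. The hybrid regulariser for Theorem~\ref{thm:mab} is that of
\citet{zimmert2020}. Pulling weights towards their past values resembles the mixing of past posteriors
by \citet{bousquet2002}, who use it for tracking. Negative terms offset delay in the optimistic method
of \citet{hsieh2022}. Lower bounds from blocks of length $d$ go back to \citet{weinberger2002}.

\section{Proofs: the lower bounds}\label{app:lower}

\textbf{Proof idea.} Before round $t$ the learner knows at most the first $t-1$ steps of a Gaussian
walk. The losses of round $t$ depend only on later steps, so the learner's expected loss is $\frac12$.
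The comparator is chosen from the endpoint of the walk. A window of $k$ steps has correlation of order
$\sqrt{k/T}$ with that endpoint.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $g_1,\dots,g_{2T}$ be independent standard normals. For $t\le T$ and $0\le k\le T$ put
\[
\xi_t(k)=\sgn(g_t+\dots+g_{t+k-1}),\qquad Z=\frac{g_1+\dots+g_{2T}}{\sqrt{2T}},\qquad
\rho_k=\sqrt{\frac k{2T}},
\]
with $\sgn0=0$, so that $\xi_t(0)=0$. Let the pair $a,b$ attain the maximum in the definition of $D$,
and let $\sigma_s=\sgn(P(s\mid a)-P(s\mid b))$. Set
\[
\theta_t(s)=\tfrac12-\tfrac12\,\sigma_s\,\xi_t(d(s)),\qquad X_t=\theta_t(S_t).
\]
If $r+d(s)\le t$, then $\theta_r(s)$ is a function of $g_1,\dots,g_{t-1}$. This covers both the
delivered outcomes and the free information. By induction on $t$, the action $A_t$ is a function of
$g_1,\dots,g_{t-1}$ and of randomness independent of the walk. The vector $\theta_t$ depends only on
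$g_t,g_{t+1},\dots$, and each of its entries has mean $\frac12$. Hence $\Ex c_t(A_t)=\frac12$.

Let $\hat a=a$ if $Z>0$, and $\hat a=b$ otherwise. Then almost surely
\[
P(s\mid\hat a)=\tfrac12\bigl(P(s\mid a)+P(s\mid b)\bigr)
+\tfrac12\bigl(P(s\mid a)-P(s\mid b)\bigr)\sgn Z .
\]
Sheppard's formula states that $\Ex[\sgn U\sgn V]=\frac2\pi\arcsin\rho$ for centred jointly normal
$U,V$ with correlation $\rho$. It gives $\Ex[\xi_t(k)\sgn Z]\ge\frac2\pi\rho_k$. Since $\Ex\xi_t(k)=0$,
\[
\tfrac12-\Ex c_t(\hat a)=\frac14\sum_s\bigl|P(s\mid a)-P(s\mid b)\bigr|\,\Ex\bigl[\xi_t(d(s))\sgn Z\bigr]
\ge\frac D{\pi\sqrt{2T}} .
\]
The best action in hindsight does at least as well as $\hat a$. The regret averaged over the walk is
therefore at least $D\sqrt T/(\pi\sqrt2)\ge D\sqrt T/5$. Some realisation of the walk attains at least
this average, and it defines a loss sequence fixed in advance.
\end{proof}

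\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:mab}]
Without delay, stationary Bernoulli losses force pseudo-regret $\Omega(\sqrt{KT})$ for $2\le K\le T$
\citep{auer2002}. The same holds here, since a learner without delay can simulate delays that are
independent of the losses.

For the second term, again cap the delays at $T$. Give each arm an independent copy $(\xi^a,Z_a)$ of the
construction above, and let the loss of arm $a$ given delay $k$ be $\frac12-\frac12\xi^a_t(k)$. As
before, the learner's expected loss is $\frac12$ in every round. Compare with
$\hat a=\arg\max_aZ_a$.

For $k\ge1$, the window sum of arm $a$ divided by $\sqrt k$ equals
$\rho_kZ_a+\sqrt{1-\rho_k^2}\,Z'$, where $Z'$ is a standard normal independent of $Z_1,\dots,Z_K$.
With $\Phi$ the standard normal distribution function, it follows that
\[
\Ex[\xi^a_t(k)\mid Z_1,\dots,Z_K]=\phi_k(Z_a),\qquad
\phi_k(z)=2\Phi\Bigl(\frac{\rho_kz}{\sqrt{1-\rho_k^2}}\Bigr)-1 .
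\]
This also holds for $k=0$. The average regret is thus at least
$\frac T2\sum_k\mu(k)\,\Ex\phi_k(\max_aZ_a)$.

The function $\phi_k$ is odd and nondecreasing. So $\Ex\phi_k(Z_1)=0$, and
$\phi_k(\max_aZ_a)-\phi_k(Z_1)\ge0$ always. Restrict to the event that $Z_1\le0$ and
$\max_{a\ge2}Z_a\ge\sqrt{\log K}$. With $p_K=1-\Phi(\sqrt{\log K})^{K-1}$ this gives
\[
\Ex\phi_k(\max_aZ_a)\ge\frac{p_K}2\,\phi_k\bigl(\sqrt{\log K}\bigr)
\ge\frac{p_K}3\min\Bigl\{1,\sqrt{\frac{k\log K}{2T}}\Bigr\},
\]
where we used $2\Phi(z)-1\ge\frac23\min\{1,z\}$ for $z\ge0$. Each $p_K$ is positive, and $p_K\to1$
because $1-\Phi(\sqrt{\log K})=K^{-1/2-o(1)}$. Hence $\inf_{K\ge2}p_K>0$, and fixing a realisation of
the walks proves the second term. The larger of the two lower bounds is at least half their sum.
\end{proof}

\section{Proof of Theorem~\ref{thm:sep}: no learning rate suffices}\label{app:sep}

Put $d=n^2$. There are two fast states $f_1,f_2$ with delay $0$ and two slow states $s_1,s_2$ with
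delay $d$. Action $a\in\{1,2\}$ produces a slow state with probability $1/n$. Independently, the index
of the state equals $a$ with probability $\frac34$. Then $D=\frac12$ and $\bar v\le2$, so
Theorems~\ref{thm:upper} and~\ref{thm:lower} give minimax regret $\Theta(\sqrt T)$.

Below, $X_t=\theta_t(S_t)$, and any loss not mentioned is zero. On this map $\hat c_r(a)\in[0,3]$ and
$|\hat c_r(1)-\hat c_r(2)|\le2$. Let $H_t$ be the sum of $\hat c_r(1)-\hat c_r(2)$ over the outcomes
that arrived before round $t$. \textsc{State-EXP3} plays $x_t(2)=1/(1+e^{-\eta H_t})$. Write
$\kappa=\frac12(1-1/n)\ge\frac14$.

\paragraph{Discarding the slow outcomes.} Put loss $1$ on $s_1$ throughout. The play stays uniform and
the gap between the actions is $1/(2n)$. The regret is $T/(4n)=n^2/4$.

\paragraph{Small rates.} Let $\eta\le1/d$, and put loss $1$ on $f_1$ throughout. Action $1$ is worse by
$\kappa$ in every round. For $t\le d$ we have $|\eta H_t|\le2$, so $x_t(1)\ge\frac19$. The regret is at
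least $n^2/36$.

\paragraph{Large rates.} Let $\eta>1/d$. Divide time into $n/4$ cycles of length $4d$, and let
$i=(t-1)\bmod4d$ be the position of round $t$. Put loss $1$ on $f_2$ when $d\le i<3d$, and on $f_1$
otherwise. Let $W$ be the set of the $T/8$ rounds with $5d/4\le i<7d/4$. In those rounds also put loss
$\frac14$ on $s_2$. Every nonzero outcome then arrives by the end of round $T$.

Split $H_t$ into its fast and slow parts. Each is a deterministic sum of means plus a partial sum of a
martingale with increments bounded by $4$. The fast means sum to zero over a cycle, and their running
sum is $\kappa(2d-i)$ for $d\le i\le3d$. The slow means total at most $(T/8)/(8n)=d/64$ in absolute
value. Let $G$ be the event that both martingales stay within $d/128$ of zero throughout. Since
$d^2/T=n$, the maximal form of Azuma's inequality gives $\Pr(G^c)\le4e^{-\Omega(n)}$.

On $G$, every $r\in W$ has $H_r\ge d/16-d/64-d/64=d/32$, and likewise $H_{r+d}\le-d/32$. Because
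$\eta d>1$,
\begin{equation}\label{eq:swing}
x_r(2)-x_{r+d}(2)\ge c_0:=\tanh(1/64)\qquad\text{for all }r\in W,\text{ on }G .
\end{equation}

Let $\ell_t$ be the sum of the estimates that arrive at the end of round $t$. By Jensen's inequality,
$\ip{x_t}{\ell_t}\ge-\eta^{-1}\log\ip{x_t}{e^{-\eta\ell_t}}$. The right side telescopes, so
\[
\sum_t\ip{x_t}{\ell_t}\ge-\frac1\eta\log\Bigl(\frac12\sum_ae^{-\eta\sum_r\hat c_r(a)}\Bigr)
\ge\min_a\sum_r\hat c_r(a).
\]
Each $\sum_r\hat c_r(a)$ has mean $\sum_rc_r(a)$ and variance at most $9T/4$. The expected minimum is
therefore at least $\min_a\sum_rc_r(a)-3\sqrt T$.

The learner's expected loss is $\Ex\sum_r\ip{x_r}{\hat c_r}$. This sum differs from
$\sum_t\ip{x_t}{\ell_t}$ only in pairing each slow estimate with $x_r$ instead of $x_{r+d}$. Put
$Y_r=\mathbf 1\{S_r=s_2\}(\hat c_r(2)-\hat c_r(1))\in[0,2]$, so that $\Ex\sum_{r\in W}Y_r=d/64$. By
\eqref{eq:swing},
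\[
\Ex[R_T]\ge\Ex\sum_{r\in W}\bigl(x_r(2)-x_{r+d}(2)\bigr)Y_r-3\sqrt T
\ge\frac{c_0n^2}{64}-4T\Pr(G^c)-3n^{3/2}.
\]
For large $n$ this is $\Omega(n^2)=\Omega(T^{2/3})$, uniformly in $\eta$.\qed

\end{document}
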